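\documentclass[final]{IEEEtran}

\usepackage[top=1in, left=0.75in, right=0.75in, bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem*{claim}{Claim}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\bbE}{{\mathbb E}}

\title{Coherence-Based Guarantees of Orthogonal Matching Pursuit: A Counterexample and an Elementary Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Chi and Calderbank, by which Orthogonal Matching Pursuit (OMP) recovers a random support of size $k$ from noisy data whenever the matrix $X\in\mathbb{C}^{n\times p}$ has the strong coherence property, with $k$ as large as order $n/\log p$. This theorem cannot be proved at full strength, because it is false. We give an explicit matrix that meets its hypotheses and on which OMP fails for almost every support and every choice of signs. We then prove the theorem, with its constants and its range of $k$, under one additional hypothesis $\mu\kappa\le1/12$. Here $\mu$ is the worst-case coherence, and $\kappa\le k$ is the largest ratio of the $\ell_1$ norm to the $\ell_\infty$ norm over the tails of the sorted signal. The counterexample has $\mu\kappa=2$, so this threshold is optimal up to a constant factor. The proof is self-contained and needs only scalar tail bounds.
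\end{abstract}

\section{Introduction}

A basic problem of sparse signal processing is to find the support of a $k$-sparse vector $\beta\in\mathbb{C}^p$ from $y=X\beta+\eta$, where $X\in\mathbb{C}^{n\times p}$ has unit-norm columns and $\eta$ is noise. Orthogonal Matching Pursuit (OMP) does this greedily, one index at a time.

Its worst-case behavior is governed by the largest correlation $\mu$ between two columns. Without noise, OMP recovers every $k$-sparse vector if $(2k-1)\mu<1$ \cite{Tropp}. This condition is sharp \cite{CWX} and extends to noisy data \cite{CaiWang}. For $p\ge2n$ it confines $k$ to order $\sqrt n$, the square-root bottleneck. A Gaussian matrix drawn independently of the signal allows $k$ of order $n/\log p$ \cite{TroppGilbert}. Chi and Calderbank \cite[Theorem 1]{CC} stated that this order is also reached by a fixed matrix and a random support, under the strong coherence property of \cite{BCJ} and whatever the relative sizes of the nonzero entries. The later average-case results \cite{Schnass,RS} pass the bottleneck by assuming that the entries decay.

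Our aim was a simpler proof of the theorem of Chi and Calderbank. We do not prove it as stated, and we show that no proof exists. The support is random, but the part of it that OMP has not yet found is chosen by OMP. In our example the algorithm sorts the support by sign and so destroys the cancellation on which the theorem relies. We know of no earlier counterexample. We then show that the theorem becomes true under one condition on the magnitudes of the entries. The proof of the corrected theorem dispenses with both tools of \cite{CC}, namely the statistical orthogonality condition and the conditioning of random submatrices.

Section~\ref{backgrounds} fixes the model and recalls the statement in question. Section~\ref{main} presents the results and compares them with earlier work. Section~\ref{prep} contains the probabilistic estimates, Section~\ref{proof} the proofs of the theorems, and Section~\ref{conclusion} closing remarks.

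\section{Coherence Parameters and Signal Model}\label{backgrounds}

The worst-case and average coherence of $X=[x_1,\dots,x_p]$ are
\[
\mu=\max_{i\ne j}|x_i^Hx_j|,\qquad
\nu=\frac1{p-1}\max_i\Big|\sum_{j\ne i}x_i^Hx_j\Big|.
\]
The strong coherence property is the pair of inequalities
\begin{equation}\label{CP}
\mu\le\frac1{240\log p},\qquad \nu\le\frac{\mu}{\sqrt n}.
\end{equation}

We use the model of \cite[Sections IV and V]{CC}. A vector $z\in\mathbb{C}^k$ with nonzero entries is fixed, and $(\pi_1,\dots,\pi_p)$ is a uniformly random permutation of $\{1,\dots,p\}$. The signal has $\beta_{\pi_i}=z_i$ for $i\le k$ and is zero elsewhere. The noise $\eta\sim\mathcal{CN}(0,\sigma^2I)$ is independent of the permutation. Put $a_i=|z_i|$. Reordering $z$ does not change the law of $\beta$, so we assume $a_1\ge\dots\ge a_k>0$. For $\alpha\ge1$ write
\[
\tau=\sigma\sqrt{(1+\alpha)\log p}.
\]

OMP is given in Algorithm~\ref{OMP}, where ties may be broken in any way. The variant with a stopping rule repeats the same step for as long as $\|X^Hr\|_\infty>\tau$, and does not need to know $k$.

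\begin{algorithm}
\caption{OMP with known sparsity level}\label{OMP}
\begin{algorithmic}[1]
\STATE $S:=\emptyset$, $r:=y$
\FOR{$k$ iterations}
\STATE add to $S$ an index $j$ that maximizes $|x_j^Hr|$
\STATE $r:=$ the part of $y$ orthogonal to $\mathrm{span}\{x_i:i\in S\}$
\ENDFOR
\STATE return $S$
\end{algorithmic}
\end{algorithm}

\begin{claim}[{\cite[Theorem 1]{CC}}]
Let $p\ge128$, $\alpha\ge1$, $c_1=50\sqrt2$ and $c_2=104\sqrt2$. Assume \eqref{CP},
\begin{equation}\label{k-cond}
k\le\min\Big\{\frac{p}{c_2^2\|X\|_2^2\log p},\ \frac1{c_1^2\mu^2\log p}\Big\},
\end{equation}
and, for $0\le t<k$,
\begin{equation}\label{amp}
a_{t+1}>\frac{2\tau}{1-c_1\mu\sqrt{(k-t)\log p}}.
\end{equation}
Then Algorithm~\ref{OMP} returns the support of $\beta$ with probability at least $1-k(\pi p^\alpha)^{-1}-2p^{-2\log2}-4p^{-1}$.
\end{claim}

\section{Performance Guarantees of OMP}\label{main}

We measure the flatness of the signal by its \emph{tail density}
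\[
\kappa=\max_{1\le t\le k}\frac{a_t+a_{t+1}+\dots+a_k}{a_t}.
\]
We have $1\le\kappa\le k$, and $\kappa=k$ when all magnitudes are equal.

\subsection{Failure of Support Recovery}

\begin{thm}\label{thm-fail}
Let $n\ge4$ be even, $p=n+1$, $1/n\le\mu<1/\sqrt n$ and $\epsilon=(1-n\mu^2)/(n-1)$. There is a real $n\times p$ matrix $X$ with unit-norm columns, worst-case coherence $\mu$, $\nu\le\mu/\sqrt n$ and $\|X\|_2^2\le2$ for which the following holds. If $\beta\in\{0,\pm1\}^p$ has $k\ge2/\mu$ nonzero entries, $\beta_p=0$ and $\|\eta\|_2<\epsilon/2$, then Algorithm~\ref{OMP} does not return the support of $\beta$.
\end{thm}

\begin{cor}\label{cor-false}
The Claim is false. More precisely, let $\alpha=1$ and let $z\in\{\pm1\}^k$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $n\ge4$ be even, $p=n+1$ and $2\sqrt n<k\le p/(2c_2^2\log p)$. Some $X$ and $\sigma>0$ satisfy all hypotheses of the Claim, with $\mu\kappa=2$, while the probability of success is at most $(k+1)/p$.
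\item[(b)] There is a sequence of instances satisfying all hypotheses of the Claim, with $p\asymp n^{5/4}$, $\mu=\sqrt{2/n}$, $\|X\|_2^2\le2p/n$ and $k\asymp n/\log p$, along which the probability of success tends to zero.
\end{enumerate}
\end{cor}

For example, (a) applies to $n=10^{14}$ and $k=3\cdot10^7$, a size dictated by the constant $c_2$. The Claim puts the probability of failure below $10^{-6}$, whereas the probability of success is below $10^{-6}$. Part (b) shows that failure persists for highly redundant matrices whose coherence and norm are optimal up to constants. Since $z$ is arbitrary, random signs do not help.

The same examples refute Theorems 2 and 6 of \cite{CC}. The stopping rule does not change the order of selection, and missing an index causes a reconstruction error of at least $1$.

\subsection{Performance Guarantee for Support Recovery}

\begin{thm}\label{thm-omp}
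Let $p\ge128$ and $\alpha\ge1$. Assume \eqref{k-cond}, $a_k>2\tau$ and
\begin{equation}\label{extra}
\mu\kappa\le 1/12 .
\end{equation}
Then Algorithm~\ref{OMP} returns the support of $\beta$ with probability at least $1-k(10p^{\alpha})^{-1}-p^{-1}$.
\end{thm}

Condition \eqref{amp} implies $a_k>2\tau$. Hence the Claim holds as written once \eqref{extra} is added, and \eqref{CP} can then be dropped. By Corollary~\ref{cor-false}(a), the constant $1/12$ cannot be replaced by $2$, even if \eqref{CP} and \eqref{amp} are kept.

\begin{cor}\label{cor-stop}
Under the hypotheses of Theorem~\ref{thm-omp}, OMP with the stopping rule halts after $k$ iterations and returns the support of $\beta$ with probability at least $1-k(\pi p^\alpha)^{-1}-3p^{-1}$.
\end{cor}

Condition \eqref{extra} holds for every signal if $k\le1/(12\mu)$. It holds for every $k$ if $a_{i+1}\le(1-12\mu)a_i$ for all $i$, or if no interval $(x/2,x]$ contains more than $1/(24\mu)$ of the magnitudes. For $k\gg1/\mu$ it is a real restriction, as it makes the tail sums of $(a_i)$ decay geometrically with ratio at most $1-12\mu$.

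\subsection{Comparison with Other Results}

The closest positive results are those of Schnass \cite{Schnass}, for random signs, and of Ruetz and Schnass \cite{RS}, for random supports without noise. For magnitudes $a_i=q^i$ and matrices whose typical correlation is of order $\mu$, both require $k\mu^2\lesssim1-q$. Theorem~\ref{thm-omp} requires only $12\mu\le1-q$, which beyond the bottleneck is weaker by a factor of order $k\mu$. The condition in \cite{RS} can be better than ours when most correlations are far below $\mu$, and it covers non-uniform supports.

We take from \cite{Schnass} the idea of indexing the states of OMP by the largest missing entry and showing that much smaller entries are not selected before it. That paper also bounds the noise through projections onto the leading columns, and it points to the $2^k$ possible intermediate supports as the obstacle for flat signals. Theorem~\ref{thm-fail} shows that this obstacle cannot be removed.

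Conditions that compare the $\ell_1$ and $\ell_\infty$ norms of the missing entries appear in the worst-case analyses of Herzet, Dr\'emeau and Soussen \cite{HDS} and of Studer \cite{Studer}, whose term ``density'' we borrow. These analyses need $k<1/\mu$. For flat signals they give a better constant than \eqref{extra}, as do \cite{Tropp,CaiWang}. Equally correlated columns are the standard source of worst-case examples \cite{CWX,HDS}, in which a single bad support is enough. Our example adapts them so that almost every support is bad.

\section{Preparations for Proof}\label{prep}

In this section we assume the hypotheses of Theorem~\ref{thm-omp}. Put $L=3k\mu^2$ and $\rho=k\|X\|_2^2/(p-k)$. Since $\|X\|_2\ge1$ and $c_2^2\log128>104000$, condition \eqref{k-cond} gives
\begin{equation}\label{numbers}
\begin{gathered}
p\ge10^5k,\qquad \rho\le10^{-5},\\
\mu\le1/100,\qquad L\log p\le3/5000.
\end{gathered}
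\end{equation}
Write $\phi_i=x_{\pi_i}$ and $\Pi_t=\{\pi_1,\dots,\pi_t\}$. Let $P_t$ be the orthogonal projection onto $\mathrm{span}\{\phi_1,\dots,\phi_t\}$, with $P_0=0$, and let $Q_t=I-P_t$. These projections belong to the $t$ largest entries. They do not depend on the noise or on the choices made by OMP.

\subsection{A Scalar Tail Bound}

Let $\cF_i$ be the $\sigma$-field generated by $\pi_1,\dots,\pi_i$. We reveal the support one index at a time, as in \cite{BMW}, and use a standard form of Chernoff's bound, cf.\ \cite{Freedman}.

\begin{lem}\label{chernoff}
Let $Y_i\in[0,B]$ be $\cF_i$-measurable and suppose that $\sum_i\bbE[Y_i|\cF_{i-1}]\le M$, where $B$ and $M$ are constants. Then $\sum_iY_i\le2M+3B\log p$ with probability at least $1-p^{-3}$.
\end{lem}
\begin{proof}
The case $B=0$ is trivial, so rescale to $B=1$. Put $m_i=\bbE[Y_i|\cF_{i-1}]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\bbE[e^{Y_i-2m_i}|\cF_{i-1}]\le1$. Hence $\bbE\exp(\sum_iY_i-2M)\le1$, and Markov's inequality applies.
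\end{proof}

\subsection{Correlations of Projected Columns}

For $0\le t<k$ and $i,j>t$, define $E^t_{ji}=\phi_j^HQ_t\phi_i-\delta_{ji}$, where $\delta_{ji}$ is the Kronecker symbol.

\begin{prop}\label{interference}
With probability at least $1-p^{-1}$,
\begin{equation}\label{G}
\sum_{i=t+1}^k|E^t_{ji}|\,a_i\le\frac{a_{t+1}}{11}
\end{equation}
for all $0\le t<k$ and $t<j\le p$.
\end{prop}
\begin{proof}
Let $\cA_t$ be the event that $\|P_tx_l\|_2^2\le L$ for all $l\notin\Pi_t$. For $1\le l\le p$, set $g_{t,l}=P_tx_l$ if $\cA_t$ holds and $l\notin\Pi_t$, and set $g_{t,l}=0$ otherwise. This vector is $\cF_t$-measurable. For $t<i\le k$,
\begin{equation}\label{moments}
|g_{t,l}^H\phi_i|\le L,\qquad
\bbE\big[|g_{t,l}^H\phi_i|^2\,\big|\,\cF_{i-1}\big]\le\frac{\rho L}{k}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality for $g_{t,l}^H\phi_i=g_{t,l}^HP_t\phi_i$. For the second, $\pi_i$ is conditionally uniform on more than $p-k$ indices, so the expectation is at most $\|X^Hg_{t,l}\|_2^2/(p-k)$.

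We apply Lemma~\ref{chernoff} twice. With $Y_i=|g_{i-1,l}^H\phi_i|^2$ it gives
\begin{equation}\label{first}
\sum_{i=1}^k|g_{i-1,l}^H\phi_i|^2\le2\rho L+3L^2\log p\le\frac{L}{100}.
\end{equation}
Next take $Y_i=a_i|g_{t,l}^H\phi_i|$ for $t<i\le k$. By \eqref{moments}, $Y_i\le La_{t+1}$, and its conditional mean is at most $a_i\mu\sqrt{3\rho}\le a_i\mu/100$. This gives
\begin{equation}\label{second}
\sum_{i=t+1}^ka_i|g_{t,l}^H\phi_i|\le\Big(\frac{\mu\kappa}{50}+3L\log p\Big)a_{t+1}.
\end{equation}
Both bounds hold for all $l$ and all $t<k$, except with probability $(k+1)p^{-2}\le p^{-1}$. Assume that they do.

We show by induction that $\cA_t$ holds for every $t<k$. This is clear for $t=0$. Suppose that $\cA_0,\dots,\cA_{t-1}$ hold, and let $l\notin\Pi_t$. The Gram--Schmidt vectors $Q_{i-1}\phi_i$, $i\le t$, have squared norm at least $1-L$, so \eqref{first} yields
\begin{align*}
\|P_tx_l\|_2^2&=\sum_{i=1}^t\frac{|x_l^H\phi_i-g_{i-1,l}^H\phi_i|^2}{\|Q_{i-1}\phi_i\|_2^2}\\
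&\le\frac{2k\mu^2+L/50}{1-L}\le L .
\end{align*}
This is $\cA_t$.

It follows that $E^t_{ji}=(\phi_j^H\phi_i-\delta_{ji})-g_{t,\pi_j}^H\phi_i$. The first term has modulus at most $\mu$. By \eqref{second}, \eqref{extra} and \eqref{numbers}, the sum in \eqref{G} is at most
\[
\Big(\frac{51}{50}\cdot\frac1{12}+\frac9{5000}\Big)a_{t+1}<\frac{a_{t+1}}{11}.\qedhere
\]
\end{proof}

\subsection{Projected Gaussian Noise}

Put $\xi^t_j=\phi_j^HQ_t\eta$. Bounding two such terms together saves the constant factor that we need in order to keep the threshold $2\tau$.

\begin{prop}\label{noise}
With probability at least $1-k(10p^\alpha)^{-1}$,
\begin{equation}\label{H}
|\xi^t_{t+1}|+|\xi^t_j|\le\tfrac85\tau<\tfrac45a_k
\end{equation}
for all $0\le t<k$ and $t+1<j\le p$.
\end{prop}
\begin{proof}
Condition on the permutation. Let $W$ be the orthogonal projection onto the span of $Q_t\phi_{t+1}$ and $Q_t\phi_j$. For a suitable $\omega$ of modulus one, the left side of \eqref{H} equals
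\[
|(\phi_{t+1}+\omega\phi_j)^HQ_tW\eta|\le\sqrt{2+2\mu}\,\|W\eta\|_2 .
\]
The variable $\|W\eta\|_2^2/\sigma^2$ is a sum of at most two independent standard exponentials, so it exceeds $x$ with probability at most $(1+x)e^{-x}$. Take $x=5\lambda/4$, where $\lambda=(1+\alpha)\log p\ge23$ by \eqref{numbers}. Since $\frac54(2+2\mu)\le(\frac85)^2$, the bound \eqref{H} fails with probability at most
\[
(1+5\lambda/4)e^{-\lambda/4}\,e^{-\lambda}\le\tfrac1{10}p^{-1-\alpha}.
\]
There are at most $kp$ pairs $(t,j)$.
\end{proof}

\section{Proof of Main Results}\label{proof}

\subsection{Proof of Theorem~\ref{thm-fail}}

\emph{The matrix.} Let $x_p\in\mathbb{R}^n$ be a unit vector, and let $v_1,\dots,v_n$ be the unit vertices of a regular simplex centered at the origin of $x_p^\perp$. Thus $v_i^Tv_j=-1/(n-1)$ for $i\ne j$, $\sum_iv_i=0$ and $\sum_iv_iv_i^T=\frac n{n-1}(I-x_px_p^T)$. For $i\le n$ define
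\[
u_i=\mu x_p+\sqrt{1-\mu^2}\,v_i,\qquad x_i=(-1)^iu_i .
\]
These are unit vectors with $u_i^Tx_p=\mu$ and $u_i^Tu_j=-\epsilon$ for $i\ne j$. As $0<\epsilon\le1/n\le\mu$, the worst-case coherence is $\mu$. The off-diagonal entries of $X^TX$ sum to $0$ in row $p$ and to $(-1)^i\mu+\epsilon$ in row $i\le n$. Hence $\nu\le2\mu/n\le\mu/\sqrt n$. (Changing signs to reduce $\nu$ is an idea of \cite{BCM}.) Finally,
\[
XX^T=(1+n\mu^2)x_px_p^T+(1+\epsilon)(I-x_px_p^T),
\]
so $\|X\|_2^2\le2$.

\emph{The residuals.} Let $\Pi$ be the support of $\beta$, and write $X\beta=\sum_{i\in\Pi}s_iu_i$ with $s_i=\pm1$. Suppose that OMP has selected $S\subset\Pi$. Put
\[
R=\Pi\setminus S,\quad m=\sum_{i\in R}s_i,\quad h=\frac{m}{1-|S|\epsilon/(1+\epsilon)} .
\]
The denominator lies in $(0,1]$. Consider
\[
\tilde r=\sum_{i\in R}s_iu_i+\frac{\epsilon h}{1+\epsilon}\sum_{i\in S}u_i ,
\]
whose coefficients sum to $h$. For any coefficients $b_i$ we have $u_j^T\sum_ib_iu_i=(1+\epsilon)b_j-\epsilon\sum_ib_i$. So $\tilde r$ is orthogonal to $u_j$ for $j\in S$, which makes it the noiseless residual, and
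\begin{equation}\label{corr}
x_p^T\tilde r=\mu h,\qquad |x_i^T\tilde r|=|1+\epsilon-\epsilon hs_i|\quad(i\in R).
\end{equation}
The noise changes each correlation by less than $\epsilon/2$. A gap of at least $\epsilon$ between two noiseless absolute correlations therefore decides the comparison made by OMP.

\emph{The run.} Suppose, for a contradiction, that OMP returns $\Pi$. Replacing $y$ by $-y$ if necessary, we may assume that initially either $m\ge1$, or $m=0$ and the first selected index has $s_i=-1$. In the second case $m=1$ after one step. In both cases at least $k/2$ indices have $s_i=+1$.

Whenever $m\ge1$ we have $h\ge1$. By \eqref{corr}, an index of $R$ with $s_i=-1$ then beats an index with $s_i=+1$ by
\[
2\min\{1+\epsilon,\epsilon h\}\ge2\epsilon .
\]
Selecting it increases $m$. So OMP exhausts the indices with $s_i=-1$ first, and reaches the state $R=\{i\in\Pi:s_i=+1\}$. In that state $h\ge m\ge k/2\ge1/\mu>2$. Consequently
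\begin{align*}
\mu h-(1+\epsilon-\epsilon h)&\ge\epsilon(h-1)>\epsilon,\\
\mu h+(1+\epsilon-\epsilon h)&\ge1+\epsilon>\epsilon .
\end{align*}
By \eqref{corr}, the column $x_p$ beats every column indexed by $R$. The next selection is not in $R$, a contradiction.\hfill$\square$

\textbf{Remark:} The statistical orthogonality condition bounds the off-support correlations of $\sum_{i\le k}w_ix_{\pi_i}$ by $10\mu\sqrt{2\log p}\,\|w\|_2$, with high probability for each \emph{fixed} $w$. In \cite[Section V-A]{CC} it is applied to vectors that depend on the selections of OMP, and so on the permutation. In the last state above, the missing part of the signal has correlation $\mu m$ with $x_p$, while that bound would give $10\mu\sqrt{2m\log p}$.

\subsection{Proof of Corollary~\ref{cor-false}}

(a) Apply Theorem~\ref{thm-fail} with $\mu=2/k$, and let $\sigma=\epsilon/(2p)$. The assumed range of $k$ forces $\sqrt n>2c_2^2\log p$, so $p\ge128$ and $k>4c_2^2\log p$. Thus $\mu\le1/(240\log p)$ and $c_1^2\mu^2k\log p<c_1^2/c_2^2<1/4$. This gives \eqref{CP} and \eqref{k-cond}, and also \eqref{amp} because $4\tau<1$. Success requires $\beta_p\ne0$ or $\|\eta\|_2\ge\epsilon/2$. The first event has probability $k/p$. By Markov's inequality the second has probability at most $4n\sigma^2/\epsilon^2\le1/p$.

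(b) Let $N$ be a large power of $16$ and $b=N^{1/4}$. Let $X_0$ be the matrix of Theorem~\ref{thm-fail} with $N$ rows and coherence $1/(2\sqrt N)$. In prime power dimension $N$ there are $N+1$ orthonormal bases such that vectors from different bases have inner products of modulus $N^{-1/2}$ \cite{WF}. Let $X_1$ consist of $b$ of these bases. Hoeffding's inequality for independent random signs, with a union bound, shows that the columns of $X_1$ can be signed so that all off-diagonal row sums of $X_1^HX_1$ are $O(\sqrt{b\log N})$.

Let $X$ be block diagonal with blocks $X_0$ and $X_1$. Then $n=2N$, $p=(b+1)N+1$, $\mu=N^{-1/2}$ and $\|X\|_2^2=b$. Condition \eqref{CP} permits row sums up to $(b+1)/\sqrt2$, so it holds for large $N$. With $k=\lfloor N/(c_2^2\log p)\rfloor$ and $\sigma=\epsilon/(2p)$, where $\epsilon$ belongs to $X_0$, conditions \eqref{k-cond} and \eqref{amp} hold as in (a).

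The number of support indices in the first block is hypergeometric. Its mean is of order $N^{3/4}/\log N$, and its variance is at most its mean. So with probability tending to one this number is at least $4\sqrt N$, the support avoids the last column of $X_0$, and $\|\eta\|_2<\epsilon/2$. The blocks are orthogonal, so the selections made in the first block form a run of OMP on $X_0$. That run fails by Theorem~\ref{thm-fail}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm-omp}}

Let $\cG$ and $\cH$ be the events of Propositions~\ref{interference} and \ref{noise}. We show that OMP succeeds on $\cG\cap\cH$. Label the columns as $\phi_1,\dots,\phi_p$, so that the support is $\{1,\dots,k\}$. Before an iteration, let $S$ be the selected set and let $t+1$ be the smallest index not in $S$. We prove by induction that
\begin{equation}\label{inv}
j\le k\ \text{ and }\ a_j\ge\tfrac5{11}a_{t+1}\quad\text{for all }j\in S .
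\end{equation}
This is trivial for $S=\emptyset$. Assume it for a set $S$ with $|S|<k$.

The residual is $y$ minus a combination of selected columns, and it is orthogonal to $\phi_1,\dots,\phi_t$. Hence
\[
r=Q_t\Big(\sum_{i=t+1}^kw_i\phi_i+\eta\Big),\qquad w_i=z_i\text{ for }i\notin S .
\]
Set $w_j=0$ for $j>k$. Then for every $j>t$,
\begin{equation}\label{expand}
\phi_j^Hr=w_j+\sum_{i=t+1}^kE^t_{ji}w_i+\xi^t_j .
\end{equation}

First we bound the coefficients. Let $\Gamma=\max_{t<i\le k}|w_i|/a_i$. If $\Gamma>1$, the maximum is attained at some $j\in S$, for which $j>t+1$ and $\phi_j^Hr=0$. Then \eqref{expand}, \eqref{G}, \eqref{H} and \eqref{inv} give
\[
\Gamma a_j<\tfrac1{11}\Gamma a_{t+1}+\tfrac45a_k\le\tfrac15\Gamma a_j+\tfrac45a_j<\Gamma a_j,
\]
which is absurd. So $\Gamma\le1$, and the sum in \eqref{expand} has modulus at most $a_{t+1}/11$ for every $j>t$. In particular,
\begin{equation}\label{lead}
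|\phi_{t+1}^Hr|\ge\tfrac{10}{11}a_{t+1}-|\xi^t_{t+1}|>0 .
\end{equation}

Now let $j$ be the next selected index. By \eqref{lead}, $j\notin S$. If $j\ne t+1$, then $|\phi_j^Hr|\ge|\phi_{t+1}^Hr|$ together with \eqref{expand}, \eqref{lead} and \eqref{H} gives
\[
|w_j|>\tfrac9{11}a_{t+1}-\tfrac45a_k>0 .
\]
Thus $j\le k$ and $|w_j|=a_j\ge a_k$, and the same inequality yields $\frac95a_j>\frac9{11}a_{t+1}$. So $j$ satisfies the inequalities in \eqref{inv}, as it also does if $j=t+1$. Enlarging $S$ cannot increase $a_{t+1}$, which completes the induction. Each of the $k$ iterations therefore selects a new index of the support.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor-stop}}

Given the permutation, each $\xi^t_j$ is complex Gaussian with variance at most $\sigma^2$, so $\Pr(|\xi^t_j|>x)\le e^{-x^2/\sigma^2}$. On $\cG\cap\cH$, inequality \eqref{lead} and $a_{t+1}>2\tau$ show that the algorithm does not stop early, provided that $|\xi^t_{t+1}|\le\frac9{11}\tau$ for all $t<k$. Since $(\frac9{11})^2>\frac23$, this proviso fails with probability at most
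\[
kp^{-2(1+\alpha)/3}\le\frac{k}{6p^{\alpha}}+\frac{16k}{3p^2}\le\frac{k}{6p^{\alpha}}+\frac1p .
\]
Here we used the inequality of arithmetic and geometric means for $p^{-\alpha}/4$, $p^{-\alpha}/4$ and $16p^{-2}$. After $k$ correct iterations the residual is $Q_k\eta$, and $\|X^HQ_k\eta\|_\infty>\tau$ has probability at most $p^{-\alpha}\le p^{-1}$. Add these probabilities to the failure probability of $\cG\cap\cH$, and note that $\frac1{10}+\frac16<\frac1\pi$.\hfill$\square$

\section{Conclusion}\label{conclusion}

The strong coherence property and a random support do not suffice for OMP to pass the square-root bottleneck in $k$ iterations, so the main theorem of \cite{CC} needs a further hypothesis. It holds when $\mu\kappa\le1/12$, by an elementary argument, and it can fail when $\mu\kappa=2$. We have not determined the best constant between these two values. Our examples also leave open what happens for particular families such as Gabor frames, and for OMP run beyond $k$ iterations and followed by pruning.

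\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol. 1, no. 6, 1973.
\end{thebibliography}

\end{document}
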